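\documentclass[final]{siamltex}
\usepackage{amsmath, amssymb}

\title{Jamming at Every Positive Production Rate in a Stochastic Model of Two-Way Axonal Transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\def\gen{\mathcal{A}}
\def\cE{\mathcal{E}}
\def\cB{\mathcal{B}}
\def\ep{\varepsilon}
\def\E{\mathbb{E}}
\def\PP{\mathbb{P}}
\newcommand{\av}[1]{\langle #1\rangle_t}

\begin{document}

\maketitle

\begin{abstract}
We study a compartmental model of an axon with $N$ sections in which anterograde and retrograde vesicles compete for the same binding sites. Off-track vesicles diffuse and do not exclude each other. Production, binding, unbinding and stepping may be regulated in any way, using the whole history of the cell, provided that all rates are bounded above and that the production and binding rates are bounded below. We prove that every sufficiently long axon jams in the long run, however small the production rates are. It then holds order $N^2$ vesicles, the mean number of vacant binding sites in the entire axon is bounded, and the mean content of each section is within a constant of what it would be without motors. At stochastic equilibrium the mean transit time is $N^2/(2D)+O(N)$, where $D$ is the off-track hopping rate. If off-track vesicles are immobile, no equilibrium exists. In contrast, light one-way traffic on a single track with constant rates has transit time $O(N)$. Our bound on the time needed to jam is superpolynomial in $N$, so the results leave room for two-way fast transport as a long-lived transient state.
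\end{abstract}

\pagestyle{myheadings} \thispagestyle{plain}

\section{Introduction}

A neuron cannot supply its axon by diffusion, because the time to diffuse a given distance grows like the square of that distance. It uses motor proteins, which carry vesicles along microtubules. Kinesins move anterograde cargo away from the cell body and dyneins bring retrograde cargo back. Both streams occupy the same narrow tube, and the two motors use overlapping binding sites on the microtubule \cite{mizuno}.

In the classical models each vesicle switches between an on-track and an off-track state independently of all others. This explains the approximate traveling waves seen in labeling experiments \cite{reed90,brooks}. Popovic, McKinley and Reed \cite{pmr} turned from the single vesicle to the whole cell. They fed a compartmental axon at a steady rate, showed that its stochastic equilibrium is a homogeneous product of Poisson distributions, and argued that the axon can maintain this state without central control. They also listed what was left out, including interactions, retrograde transport, off-track diffusion, location-dependent rates and non-exponential waiting times. Since vesicles rarely meet when production is low, one might expect their equilibrium to survive these additions in light traffic.

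Simulations give reason for doubt. Lipowsky, Klumpp and Nieuwenhuizen \cite{lkn} studied jams in models with exclusion on the track. Ebbinghaus and Santen \cite{es} placed two oppositely moving species on a closed ring, coupled to a diffusive lane without exclusion. Their numerical data indicate that a macroscopic cluster forms at every density once the ring is large. This raised the question of what is needed to keep two-way transport efficient; see \cite{eas10} and the review \cite{review}. One candidate is lane formation by cooperative binding \cite{kl04}, whose limitations were examined in \cite{eas11}. Another is turnover of the microtubule itself \cite{eas10}. More recently, Noerr et al.\ \cite{noerr} simulated jamming and swelling caused by opposing mitochondria. Jennetten and Karamched \cite{jk} used a mean-field approximation for one-way traffic with steady production, and found that cargo piles up when production exceeds a positive threshold. These studies rest on simulation or on closure approximations. We know of no earlier proof of jamming in light two-way traffic for a model of this kind.

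In this paper we combine the two-way dynamics of \cite{es} with the flow-through geometry of \cite{pmr} and determine the long-run state. For long axons the threshold is zero. The result holds simultaneously for a large class of rules by which the cell might regulate its motors.

\subsection{Summary of Results}

In Section \ref{sec:model} we define the model. Each of the $N$ sections has $m$ binding sites, open to both kinds of vesicles, and unlimited room off the track. Off-track vesicles hop at rate $D$. All other rates may depend on position, on time and on the past of the entire axon. They are bounded above, and the production and binding rates are bounded below by an arbitrarily small positive constant.

Our main result is Theorem \ref{thm:main}. If $D>0$ and $N$ is large, then in the long run the mean number of vacant binding sites in the whole axon is bounded independently of $N$. The mean numbers of anterograde and retrograde vesicles in section $i$ are
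\[
\frac{\lambda_+(N+1-i)}{D}+O(1)\qquad\mbox{and}\qquad \frac{\lambda_-\, i}{D}+O(1),
\]
where $\lambda_\pm$ are the mean production rates. These are the profiles of pure diffusion. At stochastic equilibrium a vesicle needs mean time $N^2/(2D)+O(N)$ to cross the axon, and on average it takes a bounded number of motor steps on the way (Corollary \ref{cor:stat}).

The proof compares two exponential scales. In Section \ref{sec:near} we show that a jam filling the axon survives for time $e^{cN^2}$. In Section \ref{sec:far} we show that such a jam can be created, from any state with $O(N^2)$ vesicles, with probability $e^{-o(N^2)}$. We therefore never have to describe freely flowing traffic, which depends on the details of the rates.

Section \ref{sec:equil} contains the main theorem and two companion results. For light one-way traffic on a single track with constant rates, the transit time is $O(N)$ (Proposition \ref{prop:oneway}), so exclusion alone does not cause the jam. If $D=0$, as in \cite{pmr}, two-way traffic has no equilibrium for any $N\ge2$, and only $O(\log^2t)$ vesicles are delivered by time $t$ (Theorem \ref{thm:immobile}).

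Several of our tools are classical. Comparing the cost of entering a state with the cost of leaving it is the method of Freidlin and Wentzell \cite{fw}. Our distance between profiles is a discrete $H^{-1}$ norm, as in \cite{fs}. Bounding a probability from below by the entropy of a tilted dynamics is standard for particle systems \cite{kov,kl}. The main new device is the tilted dynamics of Section \ref{sec:coat}. In spirit the results resemble the instability of back-off protocols at every positive arrival rate \cite{aldous,gl}, although the models and proofs are different.

\section{The model and its parameters}
\label{sec:model}

The axon is divided into sections $1,\dots,N$, each containing $m\ge1$ binding sites. A site holds at most one vesicle. A vesicle is of type $+$ (anterograde) or $-$ (retrograde), and is either bound to a site or free. In section $i$, let
\begin{itemize}
\item[$\cdot$] $Q_i^\pm$ and $P_i^\pm$ be the numbers of bound and of free vesicles of each type,
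\item[$\cdot$] $n_i^\pm=Q_i^\pm+P_i^\pm$, $\;n_i=n_i^++n_i^-$ and $P_i=P_i^++P_i^-$,
\item[$\cdot$] $V_i=m-Q_i^+-Q_i^-$ be the number of vacant sites.
\end{itemize}
The totals are $M=\sum_in_i$ and $V=\sum_iV_i$. Fix $D\ge0$ and $0<k\le K<\infty$.

\begin{definition}\emph{(Two-way compartmental model)}
\label{def:model}
The axon starts from a deterministic state and makes the following transitions.
\begin{itemize}
\item[$\cdot$] (Production) A free $+$ vesicle appears in section $1$ at rate $\lambda_+\in[k,K]$. A free $-$ vesicle appears in section $N$ at rate $\lambda_-\in[k,K]$.
\item[$\cdot$] (Diffusion) Each free vesicle hops to each adjacent section at rate $D$.
\item[$\cdot$] (Binding) Each free vesicle binds to each vacant site of its section at a rate in $[k,K]$.
\item[$\cdot$] (Unbinding) Each bound vesicle becomes free in its section at a rate in $[0,K]$.
\item[$\cdot$] (Stepping) Each bound vesicle steps to each vacant site of its own or an adjacent section at a rate in $[0,K]$.
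\item[$\cdot$] (Removal) A $+$ vesicle in section $N$, or a $-$ vesicle in section $1$, hops out of the axon at rate $D$ if it is free, and steps out at a rate in $[0,K]$ if it is bound.
\end{itemize}
Every rate other than $D$ may depend on the type and the sites involved, and may be any predictable function of time and of the past trajectory of the axon.
\end{definition}

In the \emph{basic model}, $m=1$, vesicles bind at rate $k_1>0$, unbind at rate $k_2>0$, and step only in their own direction, at rate $r>0$. This is the dynamics of \cite{es} with steady sources at the two ends. Definition \ref{def:model} also covers parallel tracks, lane changes, cooperative binding of any fixed strength, location-dependent rates, and non-exponential waiting times whose hazard rates respect the stated bounds.

To see the scales involved, take sections of 10 nm, with $r=100\,s^{-1}$, $k_2=1\,s^{-1}$ and $k_1=\frac13\,s^{-1}$ as in \cite{pmr}, and $D=10\,s^{-1}$ as in \cite{es}. For a 1 mm axon, $N=10^5$. An isolated vesicle crosses it in about an hour, whereas $N^2/(2D)$ is about sixteen years.

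We assume $D>0$ until Section \ref{sec:immobile}. Positive constants $c,C$ may change from line to line. Unless we say otherwise they depend only on $m,D,k,K$, and $N$ is large in terms of these parameters. We write $\gen F$ for the drift of a process $F$, so that $F(t)-\int_0^t\gen F\,ds$ is a local martingale. Since $M(t)-M(0)$ is dominated by a Poisson process, there is no explosion, and for functionals of polynomial growth these are true martingales. Conditioned on its past at a stopping time, the axon again satisfies Definition \ref{def:model}. The lemmas below can therefore be applied from any stopping time.

\section{Dynamics near the jammed state}
\label{sec:near}

\subsection{Comparison with pure diffusion}

We give definitions and computations for type $+$. Those for type $-$ follow by the reflection $i\mapsto N+1-i$.

For $1\le i\le N$, let $J_i^+$ be the rate of steps of $+$ vesicles from $i$ to $i+1$, minus the rate of their steps from $i+1$ to $i$. Here $J_N^+$ is the rate of stepping out. Every step inside the axon needs a vacant site, so
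\begin{equation}\label{eq:J}
|J_i^\pm|\le C,\qquad \sum_i|J_i^\pm|\le C(V+1).
\end{equation}
A \emph{profile} is a pair $g=(g^+,g^-)$ in which $g^+$ solves
\begin{equation}\label{eq:heat}
\frac{d}{dt}g_i^+=F_{i-1}-F_i,\qquad F_0=\lambda_+(t),\qquad F_i=D(g_i^+-g_{i+1}^+)+\chi(t)J_i^+(t)
\end{equation}
for $1\le i\le N$, with $g^+_{N+1}=0$, and $g^-$ solves the reflected system. The switch $\chi(t)$ takes values in $\{0,1\}$. When $\chi=0$ this is the diffusion equation of an axon without motors.

The \emph{reference profile} $\bar g$ has $\chi\equiv0$ and $\bar g_i^+(0)=\lambda_+(0)(N+1-i)/D$. It is constant in time if the production rates are. In general the comparison principle gives
\begin{equation}\label{eq:gbar}
\frac{k(N+1-i)}{D}\le \bar g_i^+\le\frac{K(N+1-i)}{D},\qquad \frac{ki}{D}\le \bar g_i^-\le\frac{Ki}{D}.
\end{equation}
In particular $\bar g_i^++\bar g_i^-\ge\delta_0N$ for all $i$, where $\delta_0=\min(1,k/D)$. This is where two-way traffic matters: each type is abundant where the other is scarce.

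Given a profile $g$, put $e_i^\pm=n_i^\pm-g_i^\pm$, $H_i^+=\sum_{j\le i}e_j^+$ and $H_i^-=\sum_{j\ge i}e_j^-$. Define
\[
w=\frac1{N^5}\sum_{\pm,i}(H_i^\pm)^2,\quad \cE=\frac1{N^3}\sum_{\pm,i}(e_i^\pm)^2,\quad \cB=\frac1{N^2}\sum_iV_iP_i,\quad U=N^2w+\frac{V}{N^2}.
\]
The Cauchy--Schwarz inequality, applied to $H_i^+$ and to $(H_i^+)^2=\sum_{j\le i}(H^+_j+H^+_{j-1})e^+_j$, gives
\begin{equation}\label{eq:interp}
w\le\cE,\qquad \max_{\pm,i}(H_i^\pm)^2\le2N^4\sqrt{w\cE}.
\end{equation}

\begin{lemma}\label{lem:drift}
Let $g$ be a profile with $\sum_{\pm,i}|g_i^\pm|\le A'N^2$. Let $4m/N\le\delta\le1$, and call $g$ $\delta$-dense at a given time if $g_i^++g_i^-\ge\delta N$ for all $i$. There are constants $c$ and $c_0\in(0,1)$, and a constant $C$ that may also depend on $A'$, such that:
\begin{itemize}
\item[(a)] $\gen U\le-c(\cE+\cB)+C$ at all times;
\item[(b)] $V\le C\delta^{-2}N(\cE+\cB)$ whenever $g$ is $\delta$-dense;
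\item[(c)] $\gen U\le-c(\cE+\cB)+C/N$ whenever $\chi=1$, and also whenever $g$ is $\delta$-dense and $w\le c_0\delta^6$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $f_i=P_i^+-g_i^+=e_i^+-Q_i^+$, with $f_{N+1}=P^+_{N+1}=0$. The process $H_i^+$ jumps by $\pm1$ when a $+$ vesicle is produced or crosses between $i$ and $i+1$. These jumps have total rate at most $C(1+P_i^++P_{i+1}^+)$, and
\[
\gen H_i^+=D(f_{i+1}-f_i)-(1-\chi)J_i^+.
\]
Summation by parts gives $\sum_iH_i^+(f_{i+1}-f_i)=-\sum_ie_i^+f_i$. Hence
\[
\gen\sum_i(H_i^+)^2\le-2D\sum_ie_i^+(e_i^+-Q_i^+)+C\sum_i(1+P_i^+)+2(1-\chi)\sum_i|H_i^+J_i^+|.
\]
Since $Q_i^+\le m$ and $P_i^+\le|g_i^+|+|e_i^+|$, the first two terms together are at most $-D\sum_i(e_i^+)^2+CN^2$. Vacancies are created at total rate at most $CN$ and filled at rate at least $k\sum_iV_iP_i$. Using \eqref{eq:J} and \eqref{eq:interp}, we obtain
\begin{equation}\label{eq:master}
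\gen U\le-D\cE-k\cB+\frac CN+C(1-\chi)(w\cE)^{1/4}\,\frac{V+1}{N}.
\end{equation}
The last term is at most $C\sqrt\cE$, which proves (a).

Suppose $g$ is $\delta$-dense. If $P_i<\delta N/2$, then $|e_i^+|+|e_i^-|\ge\delta N/2-m\ge\delta N/4$. So there are at most $32N\cE/\delta^2$ such sections. In every other section $V_i\le2V_iP_i/(\delta N)$. This proves (b).

For $\chi=1$, (c) is immediate from \eqref{eq:master}. For the other case put $Y=\cE+\cB+1/N$. By (b) and $V\le mN$,
\[
\frac{V+1}{N}\le C\min(1,\delta^{-2}Y)\le C\delta^{-3/2}Y^{3/4}.
\]
The last term of \eqref{eq:master} is then at most $C\delta^{-3/2}w^{1/4}Y\le Cc_0^{1/4}Y$, with $C$ independent of $A'$. For small $c_0$ this is at most $\frac12\min(D,k)Y$.
\end{proof}

\subsection{The lifetime of the jam}

From now on $w,\cE,U$ refer to the reference profile $\bar g$, and $w_0=c_0\delta_0^6$. We regard the axon as jammed when $w\le w_0$.

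\begin{proposition}\label{prop:life}
If $w(0)\le w_0/4$, then for all $t\ge0$,
\[
\PP\{w(s)>w_0\mbox{ for some }s\le t\}\le C(1+t)e^{-cN^2}.
\]
\end{proposition}

\begin{proof}
We first bound the jumps $\Delta U$ from a state with $w\le w_0<1$.
\begin{itemize}
\item[$\cdot$] A production has $|\Delta U|\le N^{-3}\sum_i(2|H_i^\pm|+1)\le2\sqrt w+N^{-2}$.
\item[$\cdot$] A move between sections, or a removal, changes one $H_i^\pm$. It changes $N^2w$ by at most $(2|H_i^\pm|+1)/N^3\le3N^{-1/2}$.
\item[$\cdot$] A change of $V$ contributes $N^{-2}$, and such changes have total rate at most $C(N+N^2\cB)$.
\end{itemize}
In particular $|\Delta U|\le3$. Let $\Gamma$ be the sum, over all transitions, of the rate times $(\Delta U)^2$. By \eqref{eq:gbar}, $P_i^\pm\le CN+|e_i^\pm|$, and $\sum_i|e_i^\pm|\le N^2\sqrt\cE$. With \eqref{eq:interp} this gives
\[
N^{-6}\sum_i(H_i^+)^2(1+P_i^++P_{i+1}^+)\le Cw+C\sqrt{w\cE}\sqrt\cE\le C\cE.
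\]
It follows that $\Gamma\le C(\cE+\cB+1/N)$.

Now use $e^u\le1+u+u^2$ for $u\le1$, together with Lemma \ref{lem:drift}(c). For a small constant $\theta\in(0,1/3)$, and whenever $w\le w_0$,
\[
\gen e^{\theta U}\le\theta e^{\theta U}(\gen U+\theta\Gamma)\le\theta e^{\theta U}(-cw+C/N).
\]
The right side is negative if $w\ge w_0/4$. Otherwise it is at most $L=\exp(\theta N^2w_0/4+1)$. Let $\tau=\inf\{s:w(s)>w_0\}$. Then $\E e^{\theta U(t\wedge\tau)}\le(1+t)L$, while $U(\tau)\ge N^2w_0$. Markov's inequality finishes the proof.
\end{proof}

\section{Dynamics away from the jammed state}
\label{sec:far}

We now show that creating a jam is much less costly than destroying it. The idea is to force a comparatively thin layer of vesicles into the whole axon. The layer disables the motors, and ordinary production does the rest.

Fix $A\ge1$. In this section constants may also depend on $A$. Put
\[
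S=\lceil\log N\rceil,\qquad \ell=\lceil N^{6/7}/S\rceil,\qquad h=S\ell\sim N^{6/7},\qquad T=N^{27/14}.
\]
We say that the axon is \emph{coated} if
\[
n_i\ge h/2\ \mbox{ for }\ell\le i\le N-\ell,\qquad n_1^+\ge h^2,\qquad n_N^-\ge h^2,\qquad M\le(A+1)N^2.
\]

\subsection{Coating the axon}
\label{sec:coat}

\begin{proposition}\label{prop:coat}
If $M(0)\le AN^2$, then the axon is coated at time $T+N^{-2}$ with probability at least $\exp(-CT\log^2N)$.
\end{proposition}

\begin{proof}
We construct a modified law $\tilde\PP$ on $[0,T]$ under which the vesicles dominate a system of independent random walkers, called tokens. Tokens have no type and are not tied to particular vesicles.

\emph{Step 1: the tokens.} Let $x=x(t)=Nt/T$ be the position of a front. Section $i$ is \emph{active} when $i<x$. For $1\le i\le N$ set
\[
z_i=S\min\big(i,\,(x-i)_+,\,\ell\big),\qquad y_i=h\min\big(1,\,(x-i+1)_+\big)^2,
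\]
and for $0\le i<N$ set $j_i=\frac{d}{dt}\sum_{l>i}(z_l+y_l)$. We ignore the finitely many times at which $x$ is an integer. At most $\ell$ of the $z_l$ and one of the $y_l$ are changing at any time, so
\[
0\le j_i\le\bar\jmath:=3hN/T=O(N^{-1/14}).
\]
In every active section $j_i\le z_i$. Indeed, the last active section has $z_i=S(x-i)$ and $j_i=2h(N/T)(x-i)$, and the others have $z_i\ge S$.

Initially there are no tokens. They enter section $1$ at rate $j_0$. Each token in an active section $i$ jumps
\begin{align*}
&\mbox{to $i+1$ at rate }\ \big(D\min(z_i,z_{i+1})+j_i\big)/z_i,\\
&\mbox{to $i-1$ at rate }\ D\min(z_i,z_{i-1})/z_i\quad(\mbox{if }i\ge2),
\end{align*}
except that a token which enters a section not yet active is frozen there forever. Let $\xi_i$ and $\zeta_i$ count the mobile and the frozen tokens in section $i$. If the mobile tokens have means $z_i$, the net mean flow from $i$ to $i+1$ is $j_i$. So $(z_i,y_i)$ solves the linear equations for the means. Since the input is Poisson and the tokens move independently,
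\[
\xi_i(t)\sim\mbox{Pois}(z_i(t)),\qquad\zeta_i(t)\sim\mbox{Pois}(y_i(t)).
\]
Write the jump rate of a mobile token from $i$ to an adjacent section $i'$ as $D+\beta$, where $\beta=\beta_{ii'}(t)$. Then
\begin{equation}\label{eq:beta}
|\beta|\le D+1,\qquad|\beta|\le\big(D|z_i-z_{i'}|+\bar\jmath\,\big)/z_i.
\end{equation}

\emph{Step 2: the coupling.} We maintain the inequality
\begin{equation}\label{eq:dom}
n_i\ge\xi_i+\min(\zeta_i,m)\quad\mbox{for all }i,
\end{equation}
and call section $i$ \emph{tight} if equality holds. If some section has $\zeta_i<m$ when it becomes active, we abandon the coupling. After that the vesicles follow their original rates and the tokens continue on their own. This has probability at most $Ne^{-h/8}$. Before abandonment, every active section satisfies
\begin{equation}\label{eq:free}
P_i=n_i-m+V_i\ge\xi_i+V_i,\quad\mbox{with equality if it is tight.}
\end{equation}

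Let $i$ be active and $i'$ an adjacent section. Let $R=(D+\beta)\xi_i$ be the required total rate of token jumps from $i$ to $i'$. Let $\rho\le mKV_{i'}$ be the original total rate of steps from $i$ to $i'$. The original total rate of hops from $i$ to $i'$ is $DP_i$. We modify these totals as follows, always multiplying the individual rates within a total by a common factor.
\begin{itemize}
\item[1.] If $i$ is not tight, steps are unchanged and move no token. Hops occur at rate $R+D(P_i-\xi_i)$, and a share $R$ of this rate moves a token as well.
\item[2.] If $i$ is tight and $R\ge\rho$, steps are unchanged and hops occur at rate $R-\rho$. Every step and every hop moves a token.
\item[3.] If $i$ is tight and $R<\rho$, steps occur at rate $R$ and each moves a token. There are no hops.
\end{itemize}
The token that moves is chosen uniformly among the mobile tokens in $i$. In addition, we forbid removals from section $1$ while it is tight, and we forbid all departures from a tight inactive section. Finally, $+$ vesicles are produced at rate $\lambda_++j_0$, and a share $j_0$ of this rate brings in a token. All other rates are unchanged.

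Every token arrival is accompanied by a vesicle. A vesicle leaves without a token only from a section that is not tight. So \eqref{eq:dom} is preserved. The tokens have exactly the rates of Step 1, whatever the vesicles do.

\emph{Step 3: the entropy.} Let $\Phi(a,b)=a\log(a/b)-a+b$. Note that $\Phi(a,b)\le(a-b)^2/b$, and that $\Phi(a,b)\le b$ for $a\le b$. Let $\mathcal H$ be the relative entropy of the law of the vesicle trajectory under $\tilde\PP$ with respect to its law under $\PP$. By Girsanov's formula for jump processes \cite{bremaud},
\[
\mathcal H\le\tilde\E\int_0^T\sum\Phi(\mbox{modified rate},\,\mbox{original rate})\,dt,
\]
where the sum is over vesicle transitions. This is an inequality because forgetting the tokens replaces each modified rate by a conditional expectation, and $\Phi$ is convex in its first argument.

We claim that moves from an active section $i$ to $i'$ contribute at most
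\begin{equation}\label{eq:cost}
C\,\xi_i\beta^2+C\,\frac{V_i+V_{i'}}{1+\xi_i}
\end{equation}
to the sum. In case 1 the hop rate changes by $\beta\xi_i$. In case 2 it changes by $\beta\xi_i-\rho-DV_i$, by \eqref{eq:free}. If $P_i\ge1$, then $P_i\ge(1+\xi_i)/2$ and \eqref{eq:cost} follows. If $P_i=0$, both the original and the modified hop rate vanish. In case 3 the contribution is at most $\rho+DP_i\le C(1+\xi_i)$. There $V_{i'}\ge1$ and $(D+\beta)\xi_i\le m^2K$, so either $\xi_i\le2m^2K/D$ or $|\beta|\ge D/2$. Either alternative gives \eqref{eq:cost}.

We now sum \eqref{eq:cost} over active sections. Put $d_i=\min(i,x-i)$, and consider first the sections with $d_i<\ell+1$. They have $Sd_i/2\le z_i\le Sd_i$ and $|z_i-z_{i'}|\le S$. Also $\tilde\E(1+\xi_i)^{-1}\le\min(1,1/z_i)$. By \eqref{eq:beta}, the mean of \eqref{eq:cost} is at most $CS/(1+d_i)$. These sections contribute at most $CTS\log N$ to $\mathcal H$.

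Sections with $d_i\ge\ell+1$ have active neighbors and $z_i=z_{i'}=h$. The first term of \eqref{eq:cost} contributes at most
\[
CTN\bar\jmath^{\,2}/h\le ChN^3/T\le CT.
\]
Outside an event of probability $2e^{-h/8}$ we have $\xi_i,\xi_{i'}\ge h/2$. By \eqref{eq:free} the second term is then at most $Ch^{-2}(V_iP_i+V_{i'}P_{i'})$. Binding and unbinding were not modified and no removal rate was increased, so $\gen V\le CN-k\sum_iV_iP_i$ still holds under $\tilde\PP$. Hence
\[
\tilde\E\int_0^T\sum_iV_iP_i\,dt\le CNT,
\]
and the second term contributes at most $CNT(h^{-2}+e^{-h/8})\le CT$.

Three modifications remain. Forbidding removals from the tight active section $1$ costs at most $C(1+\xi_1)$ per unit time, which has mean at most $CS$. Among inactive sections only section $\lceil x\rceil$ can be both tight and nonempty. It then holds at most $m$ vesicles, so it costs at most $C$. The extra production costs at most $\bar\jmath^{\,2}/k$. Altogether $\mathcal H\le CT\log^2N$.

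\emph{Step 4: conclusion.} Let $G$ be the event that $n_i(T)\ge h/2$ for $\ell\le i\le N-\ell$ and that $M(T)\le(A+\frac12)N^2$. In this range $z_i(T)=h$, and the mean number of vesicles produced is $O(T)=o(N^2)$. So $\tilde\PP(G)\ge1/2$. The entropy inequality \cite[Appendix 1]{kl} gives
\[
\PP(G)\ge\exp\big(-(\mathcal H+\log2)/\tilde\PP(G)\big)\ge\exp(-CT\log^2N).
\]
During the next $N^{-2}$ units of time we require $h^2$ productions of type $+$, then $h^2$ of type $-$, and no other transition. The total jump rate stays below $CN^2$, so the conditional probability of this is at least
\[
e^{-C}(kN^{-2})^{2h^2}/(2h^2)!\ge\exp(-Ch^2\log N).
\]
The axon is then coated, and $h^2\le T$.
\end{proof}

\subsection{A coated axon jams}

\begin{proposition}\label{prop:grow}
There is a constant $C_*$ such that, if the axon is coated at time $0$, then $\PP\{w(C_*N^2)\le w_0/4\}\ge1/2$.
\end{proposition}

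\begin{proof}
We use two profiles, both started from the actual counts $n_i^\pm(0)$. The profile $\hat g$ has $\chi\equiv0$. The profile $\tilde g$ has $\chi=1$ before time $\ell^2$ and $\chi=0$ afterwards.

Let $p_t(j,i)$ be the symmetric transition kernel of the walk on $\{1,\dots,N\}$ that hops at rate $D$, is reflected at the left end, and is killed at $N+1$. Let $q_t$ be the kernel of the same walk on $\mathbb Z$. By the method of images, $p_t(j,i)=\sum_\gamma\pm q_t(\gamma j-i)$, where $\gamma$ runs over the group generated by the reflections in $\frac12$ and $N+1$. The edges $\gamma\{j,j+1\}$, for $1\le j\le N$, are all distinct, and $q_t$ is unimodal. Therefore
\[
\sum_{j=1}^N|p_t(j+1,i)-p_t(j,i)|\le2q_t(0)\le Ct^{-1/2}.
\]
Duhamel's formula and \eqref{eq:J} now give, for all $t$ and $i$,
\begin{equation}\label{eq:duh}
|\tilde g_i^+(t)-\hat g_i^+(t)|=\Big|\int_0^{t\wedge\ell^2}\sum_{j=1}^NJ_j^+(s)\big[p_{t-s}(j+1,i)-p_{t-s}(j,i)\big]ds\Big|\le C\ell.
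\end{equation}
The initial data contribute at most $(A+1)N^2$ to the total mass of $\hat g$, and production contributes at most $CN$ per section. So $\sum_{\pm,i}|\tilde g_i^\pm|\le CN^2$ at all times.

We claim that
\begin{equation}\label{eq:low}
\hat g_i^+(t)+\hat g_i^-(t)\ge ch\quad\mbox{for all $i$ and all }t\ge\ell^2.
\end{equation}
By reflection it suffices to treat $i\le(N+1)/2$. Put $a=2+2\sqrt D$.

Suppose first that $i\ge a\sqrt t$. By Kolmogorov's inequality, with probability at least $1/2$ a walk started at $i$ stays within $2\sqrt{Dt}$ of $i$ up to time $t$. It then stays in $[2\ell,N+1-2\ell]$. Such paths contribute equally to the kernels of the two types, so the left side of \eqref{eq:low} is at least $h/4$.

Suppose next that $i<a\sqrt t$ and $t\le N^2$. We use the standard near-diagonal bound $p_s(1,i)\ge ct^{-1/2}$ for $t/2\le s\le t$. It follows by applying the local limit theorem \cite{ll} to the image sum. After rescaling by $\sqrt t$, the kernel is uniformly close to that of a Brownian motion on an interval of length at least $1$, reflected at the left end and killed at the right. That density is evaluated in the left half of the interval, within distance $a$ of the starting point. Since $n_1^+(0)\ge h^2$ and $\lambda_+\ge k$,
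\[
\hat g_i^+(t)\ge h^2p_t(1,i)+k\int_{t/2}^tp_s(1,i)\,ds\ge c\big(h^2t^{-1/2}+t^{1/2}\big)\ge ch.
\]
Finally, if $t>N^2$, then $\hat g_i^+(t)\ge k\int_{N^2/2}^{N^2}p_s(1,i)\,ds\ge cN$. This proves \eqref{eq:low}.

Because $\ell=o(h)$, \eqref{eq:duh} and \eqref{eq:low} show that $\tilde g$ is $\delta$-dense for all $t\ge\ell^2$, with $\delta=cN^{-1/7}$. Let $\tilde w,\tilde U$ be defined from $\tilde g$, so that $\tilde w(0)=0$. Put $\tau=\inf\{t\ge\ell^2:\tilde w(t)>c_0\delta^6\}$ and $t_*=C_*N^2$. Lemma \ref{lem:drift}(c) gives $\gen\tilde U\le C/N$ before $\tau$. Therefore
\[
\PP\{\tau\le t_*\}\le\frac{\E\,\tilde U(t_*\wedge\tau)}{c_0\delta^6N^2}\le\frac{C(1+C_*)}{\delta^6N}\le C(1+C_*)N^{-1/7}.
\]

It remains to pass from $\tilde g$ to $\bar g$. The difference $\hat g-\bar g$ solves the diffusion equation without production, and its initial $\ell^1$ norm is at most $CN^2$. The killed walk has mean lifetime at most $N(N+1)/(2D)$, so it survives to time $t_*$ with probability at most $C/C_*$. On $\{\tau>t_*\}$ we conclude that
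\[
\sqrt{w(t_*)}\le\sqrt{\tilde w(t_*)}+\frac1{N^2}\sum_{\pm,i}|\tilde g_i^\pm(t_*)-\bar g_i^\pm(t_*)|\le\delta^3+\frac{C\ell}{N}+\frac{C}{C_*}.
\]
Choose $C_*$ large and then $N$ large.
\end{proof}

\section{The spatial system in equilibrium}
\label{sec:equil}

\subsection{Two-way traffic}

Since the rates may depend on the past, we state the main result for the time averages $\av{F}=t^{-1}\int_0^t\E F(s)\,ds$.

\begin{theorem}\label{thm:main}
Let $D>0$. There are constants $C$ and $N_0$, depending only on $m,D,k,K$, with the following property. For every $N\ge N_0$, every choice of rates in Definition \ref{def:model}, every initial state, and all sufficiently large $t$:
\begin{itemize}
\item[(i)] $\av{V}\le C$;
\item[(ii)] for every section $i$,
\[
\Big|\av{P_i^+}-\frac{\av{\lambda_+}(N+1-i)}{D}\Big|\le C,\qquad\Big|\av{P_i^-}-\frac{\av{\lambda_-}\,i}{D}\Big|\le C;
\]
\item[(iii)] $\displaystyle\frac1N\sum_{\pm,i}\av{(P_i^\pm-\bar g_i^\pm)^2}\le CN$.
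\end{itemize}
If $M(0)\le N^2$, these bounds hold for all $t\ge\exp(N^{1.95})$.
\end{theorem}

\begin{proof}
Lemma \ref{lem:drift}(a) and $w\le\cE$ give $\gen U\le-cN^{-2}U+C$. So there is $s_0<\infty$ with $\E w(s)\le C$ for all $s\ge s_0$. If $M(0)\le N^2$, then $w(0)\le C$ and we may take $s_0=0$.

By the same lemma there is a constant $C_1$ such that $\gen U\le-1$ whenever $\cE\ge C_1$. Starting from a state with $w\le e^N$, the mean time to reach $\{\cE\le C_1\}$ is therefore at most $2N^2e^N$. On that set $M\le AN^2$ for a constant $A$, and we use this $A$ in Section \ref{sec:far}. Now combine Markov's inequality with Propositions \ref{prop:coat} and \ref{prop:grow}, noting that $27/14<1.93$. Given any past that ends with $w\le e^N$, the axon visits $\{w\le w_0/4\}$ within time $e^{2N}$ with probability at least $p=\exp(-N^{1.93})$.

Let $\nu=\lceil\exp(N^{1.94})\rceil$ and $s_1=s_0+\nu e^{2N}$. For $s\ge s_1$, divide $[s-\nu e^{2N},s]$ into $\nu$ blocks of length $e^{2N}$. If $w(s)>w_0$, then one of three things has happened.
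\begin{itemize}
\item[$\cdot$] More than half of the blocks begin with $w>e^N$. By Markov's inequality this has probability at most $Ce^{-N}$.
\item[$\cdot$] At least half of the blocks begin with $w\le e^N$, but none visits $\{w\le w_0/4\}$. This has probability at most $(1-p)^{\nu/2}$.
\item[$\cdot$] Some block visits $\{w\le w_0/4\}$, and $w$ exceeds $w_0$ between the first such visit and time $s$. By Proposition \ref{prop:life} this has probability at most $C\nu e^{2N}e^{-cN^2}$.
\end{itemize}
Hence $\PP\{w(s)>w_0\}\le Ce^{-N}$ for all $s\ge s_1$.

Parts (a) and (c) of Lemma \ref{lem:drift} give $\gen U\le-c(\cE+\cB)+C/N+C\mathbf 1_{\{w>w_0\}}$. Integrating and using $U\ge0$,
\[
c\av{\cE+\cB}\le\frac CN+Ce^{-N}+\frac{U(0)+Cs_1}{t}.
\]
So $\av{\cE+\cB}\le C/N$ once $t\ge N(U(0)+s_1)$. If $M(0)\le N^2$, this threshold is below $\exp(N^{1.95})$. Statement (iii) follows because $|P_i^\pm-n_i^\pm|\le m$. Statement (i) follows from Lemma \ref{lem:drift}(b).

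For (ii), count the $+$ vesicles in sections $1,\dots,j$:
\[
\av{\lambda_+}-D\av{P_j^+-P_{j+1}^+}-\av{J_j^+}=\frac1t\,\E\sum_{l\le j}\big(n_l^+(t)-n_l^+(0)\big).
\]
Since $M\le CN^2+CN^{5/2}\sqrt w$, the right side is at most $(CN^3+M(0))/t$ in absolute value. This is at most $1/N$ for large $t$, and for $t\ge\exp(N^{1.95})$ when $M(0)\le N^2$. Sum the identity over $j=i,\dots,N$, recalling that $P_{N+1}^+=0$. By \eqref{eq:J} and (i), $\sum_j|\av{J_j^+}|\le C$, and (ii) follows.
\end{proof}

\begin{corollary}\label{cor:stat}
Let $D>0$ and $N\ge N_0$, and suppose the rates depend only on the current state. Then a stationary distribution exists. Every stationary distribution satisfies (i) and (ii), with expectations in place of time averages, and satisfies (iii) if $\lambda_\pm$ are constant. In stationarity, the mean transit time of either type of vesicle is $N^2/(2D)+O(N)$, and the mean number of motor steps per vesicle is at most $C$.
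\end{corollary}

\begin{proof}
The axon is now a non-explosive Markov chain on a countable space, and each set $\{M\le u\}$ is finite. By (iii) and \eqref{eq:gbar}, $\av{M^2}$ stays bounded as $t\to\infty$. So the time-averaged laws are tight and a stationary distribution exists.

Every stationary distribution is a mixture of those carried by closed communicating classes. Each of the latter is the limit of the time-averaged laws started in its class. The bounds pass to this limit by uniform integrability and Fatou's lemma.

By Little's law, the mean transit time of a $+$ vesicle is
\[
\frac{\sum_i\E n_i^+}{\E\lambda_+}=\frac{N(N+1)}{2D}+O(N).
\]
Steps occur at total rate at most $C(V+1)$, whose mean is bounded, while vesicles of each type are produced at rate at least $k$.
\end{proof}

An isolated vesicle takes on the order of $N$ motor steps to cross the axon. At equilibrium it takes a bounded number, although almost every binding site is occupied. The stepping, binding and unbinding rates, and the number of tracks, affect only the error terms and the size of $N_0$.

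\subsection{One-way traffic}

The next result shows that the opposing stream is needed.

\begin{proposition}\label{prop:oneway}
Consider the basic model with $D>0$, no retrograde vesicles, and a constant production rate $\lambda_+>0$. There are $\lambda_0,C>0$, depending only on $r,k_1,k_2,D$, such that for $\lambda_+\le\lambda_0$ and every $N$ the chain has a unique stationary distribution, under which $\E M\le CN$. The mean transit time is at most $CN/\lambda_+$.
\end{proposition}

\begin{proof}
Let $x_1\le\dots\le x_M$ be the positions of the vesicles. For small $\ep>0$ put
\[
Z=\sum_{l=1}^M2^le^{-\ep x_l}.
\]
Give each occupied section the weight $\omega_i=2^{n_1+\dots+n_i}e^{-\ep i}$, so that $Z\le2\sum_i\omega_i$. Call an occupied section \emph{idle} if it holds exactly one vesicle and that vesicle is free. Call the other occupied sections \emph{busy}. Let
\[
I=\sum_{i\ \mathrm{idle}}\omega_i,\qquad B=\sum_{i\ \mathrm{busy}}(1+P_i)\omega_i,
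\]
and let $\gen_0$ be the generator without production.

A move to the right from $i$, including a removal, lowers $Z$ by at least $(1-e^{-\ep})\omega_i$. A move to the left raises it by $2^{1-n_i}(e^\ep-1)\omega_i$. So the contribution of section $i$ to $\gen_0Z$ is at most
\begin{itemize}
\item[$\cdot$] $C\ep^2\omega_i$ if it is idle;
\item[$\cdot$] $-c\ep P_i\omega_i$ if $n_i\ge2$, in which case $P_i\ge1$;
\item[$\cdot$] $-c\ep\omega_i$ if it holds a single vesicle that is bound and able to step.
\end{itemize}
In the remaining case the section holds a single bound vesicle that is blocked, and it contributes nothing. But then section $i+1$ is busy and $\omega_{i+1}\ge2e^{-\ep}\omega_i\ge\frac32\omega_i$. A run of such blocked sections thus has total weight at most twice that of the busy section that ends it. Hence
\[
\gen_0Z\le C\ep^2I-c\ep B.
\]

An idle vesicle binds at rate $k_1$, and each of its hops raises $I$ by at most $C\ep\omega_i$. The vesicles in a busy section $i$ make transitions at total rate at most $C(1+P_i)$, and each transition raises $I$ by at most $C\omega_i$. Thus
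\[
\gen_0I\le-(k_1-C\ep)I+CB.
\]
Put $W=Z+\ep^{3/2}I$ and fix $\ep$ small. Then $\gen_0W\le-2\lambda_0W$ for some $\lambda_0>0$.

A production raises $W$ by at most $W+4$. For $\lambda_+\le\lambda_0$ we get $\gen W\le-\lambda_0W+4\lambda_0$, so $\E W(t)\le4$ if the axon starts empty. Since $2^M\le1+e^{\ep N}W$, Jensen's inequality gives $\E M(t)\le CN$ for all $t$. The empty state can be reached from every state, so there is a unique stationary distribution, and it inherits this bound. The last assertion is Little's law.
\end{proof}

\subsection{Immobile off-track vesicles}
\label{sec:immobile}

In \cite{pmr} a vesicle does not move while it is off the track. A jam then has no outlet, and the axon need not be long.

\begin{theorem}\label{thm:immobile}
Let $D=0$ and $N\ge2$. For every choice of rates in Definition \ref{def:model} and every initial state, almost surely
\[
\liminf_{t\to\infty}\frac{\min(P_1(t),P_N(t))}{t}>0,
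\]
and the number of vesicles removed by time $t$ is $O(\log^2t)$. In particular there is no stationary distribution.
\end{theorem}

\begin{proof}
We have $\gen V_i\le C-kV_iP_i$. So for any smooth decreasing $\varphi\ge0$,
\begin{equation}\label{eq:phi}
k\,\E\int_0^\infty\varphi(s)V_iP_i\,ds\le m\varphi(0)+C\int_0^\infty\varphi(s)\,ds.
\end{equation}
Steps into section $i$ from its neighbors occur at rate at most $CV_i$. Call such a step at time $s$ \emph{crowded} if $P_i(s-)\ge\sqrt{1+s}$. Let $\Xi$ be the sum of $(1+s)^{-3/4}$ over the times $s$ of all crowded steps. Taking $\varphi(s)=(1+s)^{-5/4}$ in \eqref{eq:phi} gives $\E\,\Xi\le CN$. At most $\Xi(1+t)^{3/4}$ crowded steps occur by time $t$.

For $2\le i\le N$, let $Y_i(t)$ be the net number of $+$ vesicles that have moved from $i-1$ to $i$, and let $Y_i^*$ be its running maximum. Suppose $i<N$. Just after an uncrowded step into $i$ at time $s$,
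\[
Y_i(s)-Y_{i+1}(s)=n_i^+(s)-n_i^+(0)\le\sqrt{1+s}+m.
\]
At all other times $Y_i$ can increase only by crowded steps. Therefore
\[
Y_i^*(t)\le Y_{i+1}^*(t)+\sqrt{1+t}+m+\Xi(1+t)^{3/4}.
\]
Let $\tau=\inf\{t:\min(P_1(t),P_N(t))<\sqrt{1+t}\}$. Up to $\tau$, every step into section $N$ is crowded. So for $t\le\tau$,
\[
P_1(t)\ge n_1^+(0)+\Pi_+(t)-m-N(\Xi+m+1)(1+t)^{3/4},
\]
where $\Pi_\pm(t)$ counts productions. The reflected bound holds for $P_N$.

The processes $\exp(kt/2-\Pi_\pm(t))$ are supermartingales. Hence, with probability at least $1/2$, we have both $\Xi\le CN$ and $\Pi_\pm(t)\ge kt/2-C$ for all $t$. Suppose $n_1^+(0)$ and $n_N^-(0)$ exceed a large number $M_0$, depending only on $N,m,k,K$. On this event $P_1(t)$ and $P_N(t)$ are then at least $kt/4+\sqrt{1+t}+1$ for all finite $t\le\tau$. This forces $\tau=\infty$, and both pools grow linearly.

Steps have total rate at most $CN$, and each type is produced at rate at least $k$. So, given any past, there is a probability bounded away from zero that the next unit of time contains no step and more than $M_0$ productions of each type. The conditional probability of linear growth, given any past, is therefore bounded away from zero. By L\'evy's zero--one law, linear growth is almost sure.

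Finally take $\varphi(s)=(1+s)^{-1}\log^{-2}(2+s)$ in \eqref{eq:phi}. Together with linear growth, this shows that $\int_0^\infty(V_1+V_N)\log^{-2}(2+s)\,ds<\infty$ almost surely. The sum of $\log^{-2}(2+s)$ over the times of steps into sections $1$ and $N$ thus has a finite compensator, and so it is finite. Hence there are $O(\log^2t)$ such steps by time $t$. Every removed vesicle was present initially or has made such a step.
\end{proof}

\section{Discussion}

The homogeneous equilibrium of \cite{pmr} does not survive the combination of retrograde traffic and competition for binding sites. Under the assumptions of Definition \ref{def:model}, the equilibrium of a long axon is swollen with off-track vesicles, and it transports them at the speed of diffusion. The mechanism reinforces itself. Large pools refill a vacant site before a motor can step into it. The flux must then be carried by diffusion, and a diffusive flux across a long axon requires large pools. With one stream the pool thins out near the exit, where the motors can work. With two streams each pool covers the exit of the other.

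Because Theorem \ref{thm:main} allows arbitrary bounded feedback, it narrows the search for mechanisms of efficient two-way transport. In a steadily fed axon, lane formation of fixed strength, a fixed number of additional tracks, and faster motors cannot prevent the jam for all lengths. A permanent remedy must violate one of the hypotheses. The cell could shut off production when cargo accumulates, reserve tracks completely for one direction, degrade cargo along the way, or let motors advance without a vacant site. The microtubule turnover proposed in \cite{eas10} also lies outside our model. So does any limit on the room off the track, which a real axon would reach long before it held order $N^2$ vesicles.

Two questions remain open. The first is how quickly the jam forms. We have proved only the upper bound $\exp(N^{1.95})$, and we have not estimated $N_0$. The results therefore do not show that an axon with realistic parameters jams within the life of the cell. The simulations in \cite{es} suggest that the basic model jams far sooner than our bound, while good regulation may postpone the jam for a very long time. The second question is the prediction of \cite{es} for a closed ring at fixed density. Our proof uses the sources to build a jam much larger than the layer that starts it, and it does not apply when the number of vesicles is conserved.

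\end{document}
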